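\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cdb}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\title{Coded Data Rebalancing for Erasure-Coded Databases:\\ Fundamental Limits and Optimal Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a node leaves a distributed database, the survivors must recreate its contents and share them evenly. Krishnan, Lalitha and Natarajan showed that if every bit is replicated $r$ times and the nodes share a broadcast bus, the optimal communication cost is $1/(r-1)$ times the amount of data lost. We show that the same law governs erasure-coded databases, with $r$ equal to the storage overhead. We consider files split into independently encoded stripes, with the fragments of each stripe on distinct nodes. For any linear storage codes and any balanced placement, no protocol that restores the fragments has worst-case load below $1/(r-1)$, even if it is nonlinear and interactive. With a suitable placement of sufficiently many stripes, every linear $(n,k)$ MDS code attains the bound. Its load $k/(n-k)$ is below the cut-set bound $(n-1)/(n-k)$ for repairing stripes separately whenever $k<n-1$. Over fields of size at least $n-k$, the same load is achievable and optimal for up to $n-k$ simultaneous removals. We prove that a linear code can attain the bound if and only if it is semistable, meaning that no subspace of the message is stored more redundantly than the whole message. We also determine the entire tradeoff between storage and rebalancing load for linear codes of length $n\geq4$ in which any $k$ fragments recover the stripe. Finally, if surviving fragments stay in place, nonlinear codes can lower the bound by at most a factor $1-\frac1{2r}$.
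\end{abstract}

\section{Introduction}
Large storage clusters change size throughout their lifetime. Machines fail or are withdrawn, and empty machines are brought in. Each such event leaves some data with too little redundancy or some nodes with too little data, and the file system responds by \emph{rebalancing}. After a removal there is usually no spare machine to take over. The lost data is rebuilt on the surviving nodes, which already hold a great deal of other data.

Krishnan, Lalitha and Natarajan \cite{KLN} observed that this other data is useful side information. They studied databases in which each bit has $r$ copies and the nodes share a bus. They proved that the optimal communication load is $1/(r-1)$ for a removal and $1$ for an addition, each normalized by the size of the node concerned. Later work treats random and cyclic placements \cite{SK,VCKK}. All of these results concern replication.

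Many large systems use erasure codes instead, which give the same fault tolerance with much less storage. Rebuilding is their main expense. A fragment of an $(n,k)$ Reed--Solomon code is conventionally rebuilt by reading $k$ fragments. Regenerating codes reduce the traffic to $(n-1)/(n-k)$ fragments, which is optimal for an MDS code when each stripe is repaired separately \cite{Dimakis}. The coding gain of \cite{KLN} relies on sender and receiver holding identical copies. In an MDS code with $k\geq2$ the contents of any two nodes are independent, so it is not clear that any such gain remains. Nor is it clear which code one should choose for a given amount of storage.

In this work we answer both questions for linear codes. The optimal removal load is again $1/(r-1)$, where the storage overhead $r$ may now be any rational number above one. Plain MDS codes achieve it, and no other linear code does better. We characterize exactly which linear codes achieve it, and we find the optimal load at every storage level when the code length and the fault tolerance are prescribed. The schemes broadcast fragments of \emph{linear combinations of different stripes}. The converse shows that rebalancing forces the broadcast itself to be stored redundantly in the target database, and then bounds how redundantly a linear code can store any function of the file.

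Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states and discusses the results. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the schemes and the converse. Section~\ref{sec:tradeoff} derives the tradeoff, and Section~\ref{sec:nonlinear} treats nonlinear codes.

\section{System Model}\label{sec:model}
We write $[K]=\{1,\dots,K\}$ and $P(K,l)=K!/(K-l)!$. Logarithms are to base $q$, where $\F$ is a finite field. The file $W=(W_1,\dots,W_S)$ consists of independent \emph{stripes}, each uniform on a finite set, and $N=H(W)$.

A \emph{code} of length $n$ maps a uniform message $w$ to \emph{fragments} $c_1,\dots,c_n$ that together determine $w$. The size of a fragment is its entropy, which may be zero. The \emph{overhead} of the code is $\sum_iH(c_i)/H(w)$. We call it an \emph{$(n,k)$ code} if any $k$ fragments determine $w$, and an \emph{$(n,k)$ MDS code} if in addition every fragment has size $H(w)/k$. We always take $k<n$. The code is \emph{linear} if $w$ is a row vector in $\F^M$ and $c_i=wG_i$, where $G_i$ is an $M\times\ell_i$ matrix of rank $\ell_i$. This includes array codes with any subpacketization.

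\begin{definition}[$r$-balanced database]
A database on nodes $[K]$ assigns to each stripe $s$ a code of some length $n_s$, with fragments $c_{s,i}$, and an injective placement $\sigma_s:[n_s]\to[K]$. Node $j$ stores $C_j=(c_{s,i}:\sigma_s(i)=j)$. The database is \emph{$r$-balanced} if $H(C_j)=rN/K$ for all $j$. It is \emph{linear} if all its codes are linear over $\F$.
\end{definition}

The fragments on one node belong to different stripes and are therefore independent. Hence $rN=\sum_{s,i}H(c_{s,i})$, and $r$ is the storage overhead. We assume $r>1$. Different stripes may use different codes. The databases of \cite{KLN} are those in which every stripe is a bit and every code is the repetition code of length $r$.

The nodes communicate over a noiseless bus. A \emph{protocol} has finitely many rounds. In round $u$ a designated node $j_u$ broadcasts $X_u$, an arbitrary function of $C_{j_u}$ and $X_1,\dots,X_{u-1}$. The \emph{cost} is the sum of the logarithms of the alphabet sizes of the $X_u$. It is at least $H(X)$, where $X=(X_1,X_2,\dots)$ is the transcript. Our converses allow this interaction, although our schemes do not use it.

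\subsection{Node Removal}
Suppose that a set $T$ of nodes is removed. A \emph{rebalancing scheme} consists of an $r$-balanced target database on $[K]\setminus T$ and a protocol among the survivors, after which each survivor $j$ can compute its target contents $C'_j$ from $(C_j,X)$. Unless stated otherwise, the target has the same stripes and codes as the initial database. Its placements are arbitrary, so surviving fragments may be moved. The \emph{load} of the scheme is its cost divided by $|T|rN/K$, the amount of data lost.

\subsection{Node Addition}
Suppose that an empty node $K+1$ joins. A scheme is defined in the same way, with an $r$-balanced target on $[K+1]$. Its load is its cost divided by $rN/(K+1)$.

\subsection{The Rebalancing Load}
Given a scheme for the removal of each single node $v\in[K]$, let $L_{rem}$ be the largest of their loads. We put $L_{rem}=\infty$ if some node cannot be removed. Let $L_{add}$ be the load of the addition scheme. As in \cite{KLN}, the \emph{rebalancing load} is $L_{rem}+L_{add}$. We denote by $L^*(r)$ its infimum over all $K$, all fields, all $r$-balanced linear databases and all schemes.

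\section{Coded Data Rebalancing with Erasure Codes}\label{sec:results}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $r$-balanced linear database and all rebalancing schemes,
\[
L_{rem}\geq\frac1{r-1},\qquad L_{add}\geq1 .
\]
For every linear $(n,k)$ MDS code and every $K\geq n+1$, there is a database using this code that attains both bounds with $r=n/k$, provided that the number of stripes is a multiple of $(K+1)(K-n)(n-k)P(K,n)$. Hence $L^*(r)=\frac1{r-1}+1$ for every rational $r>1$.
\end{theorem}

For MDS codes, simultaneous failures cost no more per lost fragment, and the converse needs fewer assumptions.

\begin{theorem}\label{thm:mds}
Let $1\leq t\leq\min\{n-k,K-n\}$. For every linear $(n,k)$ MDS code over a field of size $q\geq n-k$, there is a balanced database using this code in which any $t$ nodes can be removed with load $k/(n-k)$. No scheme between balanced databases of $(n,k)$ MDS codes has a smaller removal load. This holds even if the codes are nonlinear and the target may split and encode the file afresh.
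\end{theorem}

To describe the other optimal codes, we use the language of subspaces. An \emph{arrangement} is a nonzero finite-dimensional $\F$-space $V$ together with subspaces $\Gamma_1,\dots,\Gamma_n$. For a subspace $U\subseteq V$, put
\[
\deg U=\sum_{i=1}^n\dim(U\cap\Gamma_i).
\]
The \emph{slope} of the arrangement is $\deg V/\dim V$. A linear code is the same as an arrangement whose subspaces span $V$. Here $V$ is the space of linear forms in the message, $\Gamma_i$ is the column space of $G_i$, and the slope is the overhead.

\begin{definition}
An arrangement of slope $\rho$ is \emph{semistable} if $\deg U\leq\rho\dim U$ for every subspace $U\subseteq V$.
\end{definition}

If the fragments are subsets of the message symbols, semistability says that all symbols have the same number of copies. It is thus the coded form of the replication condition in \cite{KLN}.

\begin{theorem}\label{thm:char}
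Let $\G$ be a linear code of length $n$ and overhead $r>1$, and let $K\geq n+1$.
\begin{enumerate}
\item If $\G$ is semistable, some $r$-balanced database on $K$ nodes using $\G$ has $L_{rem}=1/(r-1)$ and $L_{add}=1$.
\item Otherwise there is a $\delta>0$, depending only on $\G$, such that every $r$-balanced database whose stripes all use $\G$ has $L_{rem}\geq1/(r-1)+\delta$.
\end{enumerate}
Which case holds can be decided in deterministic polynomial time from $G_1,\dots,G_n$.
\end{theorem}

Next we fix the length $n\geq4$ and the recovery threshold $k$, and let the storage vary. The overhead of an $(n,k)$ code lies in $[n/k,n]$. Define
\[
\varphi(\theta)=\frac{\theta}{\theta-1},\qquad \rho_\pm=\frac{n\pm\sqrt{n^2-4n}}2,\qquad
\beta_0=n,\quad\beta_1=n-1,\quad\beta_{i+2}=n-\varphi(\beta_i),
\]
and
\[
\Sigma_n=[\rho_-,\rho_+]\cup\{\beta_i:i\geq0\}\cup\{\varphi(\beta_i):i\geq0\}.
\]
We will see that $\beta_i$ decreases to $\rho_+$ and that $\varphi(\beta_i)$ increases to $\rho_-$.

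\begin{theorem}\label{thm:tradeoff}
Let $n\geq4$ and $K\geq n+1$, and let $r\in[n/k,n]$ be rational. Over all finite fields and all $r$-balanced databases on $K$ nodes whose stripes use linear $(n,k)$ codes, the minimum of $L_{rem}$ is
\[
\begin{cases}
\dfrac1{r-1},& r\in\Sigma_n,\\[3mm]
\dfrac{\rho\rho'-r}{r(\rho-1)(\rho'-1)},&\rho<r<\rho'\text{ for consecutive points }\rho,\rho'\text{ of }\Sigma_n .
\end{cases}
\]
In particular, for $2\leq k\leq n-2$ the minimum is $1/(r-1)$ at every rational $r\in[n/k,n-2]$.
\end{theorem}

Our last result limits the possible benefit of nonlinear storage.

\begin{theorem}\label{thm:nonlinear}
For every $r$-balanced database with arbitrary codes, and all removal schemes that leave the surviving fragments on their nodes,
\[
L_{rem}\geq\Bigl(1-\frac1{2r}\Bigr)\frac1{r-1}.
\]
\end{theorem}

We make several observations about these results.
\begin{itemize}
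\item \emph{Improvement over stripe-by-stripe repair.} The load $k/(n-k)$ is smaller than the cut-set bound $(n-1)/(n-k)$ by the factor $(n-1)/k$. For $k=1$ this factor is the coding gain of \cite{KLN}. For a $(14,10)$ code, conventional repair has load $10$, an optimal regenerating code has load $3.25$, and we obtain $2.5$ with an ordinary Reed--Solomon code, without splitting any fragment. The cut-set bound is not contradicted, because it concerns a receiver with no side information.
\item \emph{Optimal codes.} Suppose that every fragment is one symbol. Semistability then says that a set of fragments of rank $u$ has at most $ru$ members. This holds whenever the automorphism group is transitive, since the images of an information set then cover the coordinates evenly. So cyclic and Reed--Muller codes are also optimal.
\item \emph{Structural invariance.} As in \cite{KLN}, our schemes map a database to another member of the same family. A single file size supports arbitrarily long sequences of removals and additions, each at the optimal load, as long as the number of nodes stays between $n$ and a fixed maximum.
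\item \emph{Limitations.} A broadcast is counted once, as in \cite{KLN}. The number of stripes is polynomial in $K$ for a fixed code, but it is large, and we have not tried to minimize it. We do not know whether the factor $1-\frac1{2r}$ in Theorem~\ref{thm:nonlinear} can be removed.
\end{itemize}

\begin{example}
Encode a stripe $(a,b)\in\mathbb F_5^2$ into the fragments $a+ib$, $i\in[5]$. This is a $(5,2)$ MDS code with $r=5/2$. Suppose that after a removal, three stripes $(a_u,b_u)$, $u\in\{3,4,5\}$, are to be placed on nodes $1,\dots,5$, with fragment $i$ on node $i$. Suppose also that stripe $u$ lacks only the fragment that belongs on node $u$.

Put $a=a_3+a_4+a_5$ and $b=b_3+b_4+b_5$. Nodes $1$ and $2$ each broadcast the sum of their three fragments, namely $a+b$ and $a+2b$. Every node now knows $a$ and $b$. Node $3$ forms $a+3b$ and subtracts its stored fragments $a_4+3b_4$ and $a_5+3b_5$, which leaves $a_3+3b_3$. Nodes $4$ and $5$ do likewise. Two transmitted symbols have restored three. Conventional repair would send six, and repair at the cut-set bound would send four.
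\end{example}

\subsection{Related work}
The model, the symmetric placement and the requirement of structural invariance follow \cite{KLN}, which builds on coded caching \cite{MN} and coded distributed computing \cite{LMYA}. The converse in \cite{KLN} counts bits according to the nodes that store them, so it does not apply to coded storage. Our proof of Theorem~\ref{thm:nonlinear} extends the induction over sets of nodes used in \cite{LMYA,KLN}. The other converses use a different argument.

Regenerating codes \cite{Dimakis} repair an empty replacement node over point-to-point links. Their exact-repair tradeoff for $n-1=d=k$ was found for linear codes in \cite{PK,Duursma}. Tian recently determined it for arbitrary codes when $d=k$ \cite{Tian1}, and for linear codes with all parameters \cite{Tian2}. Those bounds charge each message to one receiver. Broadcast repair \cite{HSC,MKLG} lets several failed nodes share transmissions when they repair the same encoded file. In our setting a single failure already creates many receivers, each with side information about the stripes that the others need.

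Our exchange protocol for MDS codes resembles private information retrieval from coded storage \cite{TGE}, where $k$ answers determine a codeword that is then cancelled at the other $n-k$ positions. For codes with one-symbol fragments, semistability is the generalized Hamming weight condition that appears in that context in \cite{KLRG}.

The mathematical tools are established ones. We use the Harder--Narasimhan filtration and semistability \cite{HN,King}, the entropy form of the Brascamp--Lieb inequality \cite{BCCT,CC,LN}, and noncommutative rank \cite{IQS}, with a matrix space like the one in \cite{GGOW}. The set $\Sigma_n$ reflects the representation theory of the $n$-subspace quiver \cite{BGP,Kac}. Our contribution is to show that these notions determine the cost of rebalancing. We prove everything that we need except one theorem of \cite{IQS}, which is stated in Section~\ref{sec:semi}.

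\section{Achievability}\label{sec:ach}

\subsection{A family of distributed databases}
Fix a linear code $\G$ of length $n$ and overhead $r$. For $K\geq n$, let $\Cdb(\G,K)$ be the database in which all stripes use $\G$, and each injection $[n]\to[K]$ is the placement of exactly $m=S/P(K,n)$ stripes. By symmetry it is $r$-balanced. We assume that $S$ is divisible enough for the equal divisions made below.

\subsection{Data Rebalancing for Node Addition}
For each injection $\sigma$, choose $n$ disjoint sets of $m/(K+1)$ stripes with placement $\sigma$. For each stripe in the $i$th set, node $\sigma(i)$ sends fragment $i$ to the new node and deletes it.

A placement that avoids node $K+1$ keeps $m(K+1-n)/(K+1)$ stripes. A placement that uses node $K+1$ receives $m/(K+1)$ stripes from each of $K+1-n$ old placements, which is the same total. The result is therefore $\Cdb(\G,K+1)$. Only the contents of the new node were transmitted, so $L_{add}=1$.

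\subsection{Coded Data Rebalancing for Node Removal}

\subsubsection{The target database}
Let $T$ be the set of removed nodes, with $|T|=t\leq K-n$. A stripe with placement $\sigma$ loses the fragments indexed by $E=\sigma^{-1}(T)$, which we call its \emph{missing set}. Put $e=|E|$. There are $P(K-t-n+e,e)$ injections $\tau:[n]\to[K]\setminus T$ that agree with $\sigma$ outside $E$. Divide the $m$ stripes with placement $\sigma$ equally among these targets $\tau$.

For a given $\tau$ and a given set $E\subseteq[n]$ of size $e\leq t$, the number of stripes with target $\tau$ and missing set $E$ is
\begin{equation}\label{eq:count}
\frac{m\,P(t,e)}{P(K-t-n+e,e)} .
\end{equation}
This number depends only on $e$. So all $\tau$ receive equally many stripes, and the target database is $\Cdb(\G,K-t)$ up to the names of the nodes.

We treat each $\tau$ separately and refer to node $\tau(i)$ as node $i$. Node $i$ holds fragment $i$ of every stripe whose missing set avoids $i$, and it needs fragment $i$ of the remaining stripes.

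\subsubsection{Data exchange for MDS codes}
Let $\G$ be a linear $(n,k)$ MDS code, and let $1\leq e\leq n-k$. Choose $k$ nodes as transmitters, and label the other nodes cyclically by the residues modulo $n-k$. A \emph{group} consists of $n-k$ stripes $w_u$, one for each residue $u$, where the missing set of $w_u$ consists of the nodes labelled $u,u+1,\dots,u+e-1$. Thus the transmitters lack nothing, and each other node lacks fragments of exactly $e$ stripes.

Let $(a_{h,u})$ be an $e\times(n-k)$ matrix in which any $e$ columns are independent. For $e=1$ take the all-one row, and for $q\geq n-k$ take a Vandermonde matrix. Put $y_h=\sum_ua_{h,u}w_u$. Transmitter $i$ broadcasts
\[
y_hG_i=\sum_ua_{h,u}\,w_uG_i,\qquad h\in[e].
\]
By the MDS property, every node recovers $y_1,\dots,y_e$. A receiver $j$ computes the vectors $y_hG_j$ and subtracts the terms that it stores. It is left with an invertible system in its $e$ missing fragments. The group costs $ek$ fragments and restores $e(n-k)$ fragments.

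Applying all $n!$ permutations of $[n]$ to this pattern uses each missing set of size $e$ equally often. By \eqref{eq:count}, the stripes with target $\tau$ and $e$ missing fragments can therefore be partitioned into groups.

When $t=1$, it suffices to take the $n$ cyclic intervals of length $n-k$ in $[n]$ as the sets of receivers. Together they use each missing set $\{i\}$ exactly $n-k$ times. Since \eqref{eq:count} equals $m/(K-n)$ in this case, we need only that $(K-n)(n-k)$ divide $m$.

\subsubsection{Data exchange for semistable codes}\label{sec:semi}
A general code need not have an information set made of whole fragments. We replace it by a fractional one, obtained from the following theorem.

Let $\mathcal B$ be a linear space of $\nu\times\nu$ matrices over a finite field. A subspace $\mathcal Y$ is \emph{shrunk} if the span $\mathcal B(\mathcal Y)$ of all the images $B\mathcal Y$, $B\in\mathcal B$, has smaller dimension than $\mathcal Y$. By \cite[Theorem 1.5 and Corollary 1.7]{IQS}, if there is no shrunk subspace, then $\mathcal B\otimes\F^{d\times d}$ contains an invertible matrix for some $d\geq1$. Moreover, the existence of a shrunk subspace can be decided in deterministic polynomial time.

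\begin{lemma}\label{lem:frac}
Let $\G$ be a semistable linear code of overhead $r>1$. There are an integer $p$ and matrices $A_1,\dots,A_n$, each of size $(p/r)\times p$ and of full row rank, such that the map $Y\mapsto(A_iYG_i)_{i\in[n]}$ is injective on $\F^{p\times M}$.
\end{lemma}
\begin{IEEEproof}
Write $r=a/b$ in lowest terms. Let $\mathcal B$ be the space of all maps $Y\mapsto(A_iYG_i)_i$ on $\F^{a\times M}$, where the $A_i$ range over $\F^{b\times a}$. The domain and codomain both have dimension $aM=b\sum_i\ell_i$.

Given a subspace $\mathcal Y\subseteq\F^{a\times M}$, let $R\subseteq\F^M$ be the span of the rows of all its matrices. Then $\dim\mathcal Y\leq a\dim R$. The space $\mathcal B(\mathcal Y)$ consists of all tuples of $b\times\ell_i$ matrices whose $i$th member has its rows in $RG_i$. With $U=R^\perp$, we have $\dim RG_i=\ell_i-\dim(U\cap\Gamma_i)$. Hence
\begin{equation}\label{eq:shrunk}
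\dim\mathcal B(\mathcal Y)=b(rM-\deg U)\geq br(M-\dim U)=a\dim R\geq\dim\mathcal Y .
\end{equation}
So there is no shrunk subspace, and some $\mathcal B\otimes\F^{d\times d}$ contains an invertible map. That space consists of the maps $Y\mapsto(A_iYG_i)_i$ with $A_i\in\F^{bd\times ad}$. Take $p=ad$. Surjectivity forces $A_i$ to have full row rank when $\ell_i>0$. When $\ell_i=0$, we may choose any $A_i$ of full row rank.
\end{IEEEproof}

If instead $\deg U>r\dim U$ for some $U$, the equality on the left of \eqref{eq:shrunk} shows that the matrices with all rows in $U^\perp$ form a shrunk subspace. Thus $\G$ is semistable exactly when $\mathcal B$ has no shrunk subspace. Since $\mathcal B$ has polynomial size, this proves the last assertion of Theorem~\ref{thm:char}.

Now let $t=1$ and $p'=p-p/r$. Let $Q_i$ be a $p\times p'$ matrix of rank $p'$ with $A_iQ_i=0$. A group consists of $p'$ stripes with missing set $\{h\}$ for each $h\in[n]$. By \eqref{eq:count}, the damaged stripes with target $\tau$ can be partitioned into such groups.

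Arrange the stripes with missing set $\{h\}$ as the rows of a matrix $W^{(h)}\in\F^{p'\times M}$, and put $Y=\sum_hQ_hW^{(h)}$. Node $i$ stores $W^{(h)}G_i$ for every $h\neq i$. Since $A_iQ_i=0$, it can broadcast
\[
A_iYG_i=\sum_{h\neq i}A_iQ_hW^{(h)}G_i .
\]
By Lemma~\ref{lem:frac}, every node recovers $Y$. Node $i$ then computes
\[
YG_i-\sum_{h\neq i}Q_hW^{(h)}G_i=Q_iW^{(i)}G_i .
\]
This determines its missing fragments $W^{(i)}G_i$, because $Q_i$ has full column rank. The group costs $(p/r)\sum_i\ell_i=pM$ symbols and restores $p'\sum_i\ell_i=(r-1)pM$ symbols.

\subsection{Rebalancing Load}
In both protocols, every group restores $r-1$ times as much as it costs. The removal load is therefore $1/(r-1)$, and the addition load is $1$. This proves the achievability parts of Theorems~\ref{thm:main}--\ref{thm:char}. The divisibility conditions involve only $S$, the code and the current number of nodes. Hence one value of $S$ serves all numbers of nodes in any bounded range.

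\section{Converse}\label{sec:conv}
An added node learns its contents from $X$ alone. Hence $H(X)\geq rN/(K+1)$ and $L_{add}\geq1$. We turn to removal. In this section, sums over $j$ run over the surviving nodes.

\subsection{The broadcast is stored redundantly}

\begin{lemma}\label{lem:basic}
For any removal scheme, with or without re-encoding, and any function $Z$ of $W$,
\begin{align}
\sum_jI(X;C_j\mid Z)&\geq H(X\mid Z),\label{eq:speak}\\
\sum_jI(X;C'_j\mid Z)&\geq H(X\mid Z)+\sum_jH(C'_j\mid Z)-\sum_jH(C_j\mid Z).\label{eq:surplus}
\end{align}
\end{lemma}
\begin{IEEEproof}
Expand $I(X;C_j\mid Z)$ over the rounds by the chain rule. A round $u$ in which node $j$ speaks contributes $H(X_u\mid X_1,\dots,X_{u-1},Z)$, and the other rounds contribute nonnegative amounts. Summing over $j$ gives \eqref{eq:speak}.

Since $C'_j$ is a function of $(C_j,X)$, we have $H(C'_j\mid X,Z)\leq H(C_j\mid X,Z)$. Equivalently,
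\[
I(X;C'_j\mid Z)\geq I(X;C_j\mid Z)+H(C'_j\mid Z)-H(C_j\mid Z).
\]
Summing over $j$ and applying \eqref{eq:speak} gives \eqref{eq:surplus}.
\end{IEEEproof}

We next bound the left side of \eqref{eq:surplus} from above. Call a code \emph{$\rho$-bounded} if
\[
\sum_iI(Q;c_i)\leq\rho\,I(Q;w)
\]
for every finite random variable $Q$ jointly distributed with its message $w$.

\begin{lemma}\label{lem:tensor}
If all the codes of a database with node contents $C'_j$ are $\rho$-bounded, then $\sum_jI(Q;C'_j)\leq\rho\,I(Q;W)$ for every finite random variable $Q$.
\end{lemma}
\begin{IEEEproof}
Put $Q_s=(Q,W_1,\dots,W_{s-1})$. Let $c_s(j)$ be the fragment of stripe $s$ on node $j$, or a constant if there is none. The chain rule gives $I(Q;C'_j)\leq\sum_sI(Q_s;c_s(j))$. Summing over $j$ gives at most $\rho\sum_sI(Q_s;W_s)$. This equals $\rho\,I(Q;W)$, because the stripes are independent.
\end{IEEEproof}

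\subsection{MDS codes}
In an $(n,k)$ MDS code, linear or not, any $k$ fragments are independent. So $\sum_{i\in B}I(Q;c_i)\leq I(Q;w)$ whenever $|B|=k$. Averaging over $B$ shows that the code is $r$-bounded with $r=n/k$.

Apply Lemma~\ref{lem:tensor} to the target database with $Q=X$, and apply \eqref{eq:surplus} with $Z$ constant. If $t$ nodes were removed, then
\[
rH(X)\geq\sum_jI(X;C'_j)\geq H(X)+rN-(K-t)\frac{rN}K .
\]
Thus $(r-1)H(X)\geq trN/K$. We did not use any relation between the initial and target codes, so the proof of Theorem~\ref{thm:mds} is complete.

\subsection{Arbitrary linear codes}
The same argument covers semistable codes, by the following finite-field Brascamp--Lieb inequality. A proof is included in Appendix~\ref{app:BL}.

\begin{lemma}\label{lem:BL}
A semistable linear code of overhead $\rho$ is $\rho$-bounded.
\end{lemma}

A general linear code stores some subspaces with more than the average redundancy, and these are cheaper to rebuild. We must show that the remaining parts are more expensive by at least as much. To do so, we split the code into semistable layers.

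\begin{lemma}[Harder--Narasimhan filtration]\label{lem:HN}
Every linear code $(V;\Gamma_1,\dots,\Gamma_n)$ has a chain of subspaces $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_g=V$ with the following property. Each layer $V_a/V_{a-1}$, together with the images of the subspaces $\Gamma_i\cap V_a$, is a semistable linear code, and the slopes of the layers are strictly decreasing and at least $1$.
\end{lemma}
\begin{IEEEproof}
Among the nonzero subspaces that maximize $\deg U/\dim U$, let $V_1$ be one of largest dimension. It is semistable. It is also spanned by the $\Gamma_i\cap V_1$, since otherwise their span would have the same positive degree and a smaller dimension.

If $V_1\neq V$, the images of the $\Gamma_i$ make $V/V_1$ a linear code. For $U\supsetneq V_1$, the degree of $U/V_1$ in this code is $\deg U-\deg V_1$. By the choice of $V_1$, this is strictly less than $\dim(U/V_1)$ times the slope of $V_1$. Now apply induction to $V/V_1$. Every linear code has slope at least $1$, because its subspaces span.
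\end{IEEEproof}

Fix an $r$-balanced linear database. Let $\theta_1>\dots>\theta_g\geq1$ be all the slopes that occur among the layers of its codes. Index the layers of each stripe by these slopes, inserting zero layers where necessary. Let $N_a>0$ be the total dimension of the layers of slope $\theta_a$. Degrees add over layers, so
\begin{equation}\label{eq:moments}
\sum_aN_a=N,\qquad\sum_a\theta_aN_a=rN .
\end{equation}

\begin{lemma}\label{lem:layers}
If every node can be removed, then $\theta_g>1$ and
\[
L_{rem}\geq\frac1r\sum_{a=1}^g\frac{N_a}N\,\varphi(\theta_a).
\]
\end{lemma}
\begin{IEEEproof}
Choose coordinates for each message that are adapted to its filtration. This splits $W$ into independent uniform blocks $W^1,\dots,W^g$ of sizes $N_1,\dots,N_g$. Put $Z_a=(W^1,\dots,W^a)$, with $Z_0$ constant.

Likewise, choose a basis of each fragment space $\Gamma_i$ that is adapted to the chain $\Gamma_i\cap V_a$. This splits each fragment into $g$ blocks. Block $a$ is the corresponding fragment of the $a$th layer code, plus a linear function of $Z_{a-1}$. In particular, it is a function of $Z_a$, and it is uniform given $Z_{a-1}$.

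Let $d_a(v)$ be the total size of the blocks with index $a$ on node $v$ in the initial database. Then
\begin{equation}\label{eq:d}
H(C_v\mid Z_b)=\sum_{a>b}d_a(v),\qquad\sum_{v\in[K]}d_a(v)=\theta_aN_a .
\end{equation}

Now remove node $v$, let $X$ be the transcript, and put $x_a=I(X;W^a\mid Z_{a-1})$. Since $X$ is a function of $W$, we have $H(X\mid Z_b)=\sum_{a>b}x_a$.

The initial and target databases contain the same fragments. The fragments on any one node remain independent given $Z_b$, because $Z_b$ consists of a separate function of each stripe. Therefore
\[
\sum_jH(C'_j\mid Z_b)=\sum_jH(C_j\mid Z_b)+H(C_v\mid Z_b),
\]
and \eqref{eq:surplus} becomes
\begin{equation}\label{eq:lower}
\sum_jI(X;C'_j\mid Z_b)\geq\sum_{a>b}\bigl(x_a+d_a(v)\bigr).
\end{equation}

For the upper bound, let $C'_{j,a}$ collect the blocks with index $a$ on target node $j$, and let $\widehat C_{j,a}$ collect the corresponding fragments of the layer codes. For $a>b$, both $Z_b$ and $C'_{j,1},\dots,C'_{j,a-1}$ are functions of $Z_{a-1}$. The chain rule gives
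\[
I(X;C'_j\mid Z_b)\leq\sum_{a>b}I(X,Z_{a-1};C'_{j,a})=\sum_{a>b}I(X,Z_{a-1};\widehat C_{j,a}).
\]
The equality holds because $C'_{j,a}$ and $\widehat C_{j,a}$ are uniform vectors of the same length that differ by a function of $Z_{a-1}$.

For fixed $a$, the $\widehat C_{j,a}$ form a database of the file $W^a$ whose codes are semistable of overhead $\theta_a$. By Lemmas~\ref{lem:BL} and~\ref{lem:tensor},
\[
\sum_jI(X,Z_{a-1};\widehat C_{j,a})\leq\theta_aI(X,Z_{a-1};W^a)=\theta_ax_a .
\]
Comparing with \eqref{eq:lower}, we obtain
\begin{equation}\label{eq:tails}
\sum_{a>b}(\theta_a-1)x_a\geq\sum_{a>b}d_a(v),\qquad b=0,\dots,g-1 .
\end{equation}

If $\theta_g=1$, the case $b=g-1$ gives $d_g(v)=0$ for every $v$, which contradicts \eqref{eq:d}. So $\theta_g>1$. The numbers $\lambda_0=0$ and $\lambda_a=1/(\theta_a-1)$ are then increasing in $a$. Multiply the $b$th inequality in \eqref{eq:tails} by $\lambda_{b+1}-\lambda_b$ and add. This gives
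\[
H(X)=\sum_ax_a\geq\sum_a\frac{d_a(v)}{\theta_a-1}.
\]
Finally, $H(X)\leq L_{rem}\,rN/K$ for every $v$. Summing over $v\in[K]$ and using \eqref{eq:d} proves the lemma.
\end{IEEEproof}

The function $\varphi$ is strictly convex on $(1,\infty)$. By \eqref{eq:moments}, Lemma~\ref{lem:layers} and Jensen's inequality,
\[
L_{rem}\geq\frac{\varphi(r)}r=\frac1{r-1}.
\]
Reed--Solomon codes realize every rational $r>1$, so this completes the proof of Theorem~\ref{thm:main}.

Suppose that all stripes use one code $\G$ that is not semistable. Then $g\geq2$, and Jensen's inequality is strict. The slopes $\theta_a$ and the ratios $N_a/N$ depend only on $\G$, and so does the gap. This completes the proof of Theorem~\ref{thm:char}.

\section{The Storage--Rebalancing Tradeoff}\label{sec:tradeoff}
We prove Theorem~\ref{thm:tradeoff} by finding the possible slopes of semistable arrangements of $n$ subspaces. Call such a slope \emph{admissible}. The operations in the next lemma are the classical reflections of \cite{BGP}.

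\begin{lemma}\label{lem:reflect}
If $\theta$ is admissible over $\F$, then so is $n-\theta$. If also $\theta>1$, then $n-\varphi(\theta)$ and $\varphi(\theta)$ are admissible over $\F$.
\end{lemma}
\begin{IEEEproof}
Let $(V;\Gamma_i)$ be semistable of slope $\theta$, and put $M=\dim V$. In the arrangement $(V^*;\Gamma_i^\perp)$ we have
\[
\deg U^\perp=n(M-\dim U)-\theta M+\deg U\leq(n-\theta)\dim U^\perp ,
\]
with equality for $U=0$. So $n-\theta$ is admissible.

Now let $\theta>1$. The $\Gamma_i$ span $V$, since otherwise their span would violate semistability. In fact any $n-1$ of them span. To see this, let $U$ be the sum of all but one. Then $\deg U=\theta M-(M-\dim U)$, and $\deg U\leq\theta\dim U$ forces $U=V$.

Let $R$ be the kernel of the summation map $\bigoplus_i\Gamma_i\to V$. It has dimension $(\theta-1)M$. By the previous paragraph, each projection $\pi_i:R\to\Gamma_i$ is onto. Hence the arrangement $(R;\ker\pi_i)$ has slope $n-\varphi(\theta)$.

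Given $R'\subseteq R$, put $s=\sum_i\dim\pi_iR'$ and $U=\sum_i\pi_iR'$. Then $\dim U\leq s-\dim R'$, so
\[
s\leq\deg U\leq\theta(s-\dim R').
\]
Thus $s\geq\varphi(\theta)\dim R'$. The degree of $R'$ in the new arrangement is $n\dim R'-s\leq(n-\varphi(\theta))\dim R'$. So $n-\varphi(\theta)$ is admissible, and $\varphi(\theta)$ is admissible by the first part.
\end{IEEEproof}

Put $\psi(\theta)=n-\varphi(\theta)$. This function is increasing on $(1,\infty)$. Its fixed points are $\rho_\pm$, and $\varphi(\rho_+)=\rho_-$. Since $\beta_0>\beta_1>\beta_2>\rho_+$, the sequence $\beta_i$ decreases to $\rho_+$. Consequently $\varphi(\beta_i)$ increases to $\rho_-$. For $n\geq4$ we also have
\begin{equation}\label{eq:rho}
\rho_+\geq n-2,\qquad\rho_-\leq\varphi(n/2)=\frac n{n-2}.
\end{equation}

\begin{lemma}\label{lem:gaps}
Every admissible slope greater than $1$ lies in $\Sigma_n$.
\end{lemma}
\begin{IEEEproof}
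Put $\beta_{-1}=\infty$, and let $J_i=(\beta_{i+1},\beta_i)$ for $i\geq-1$. No slope lies in $J_{-1}=(n,\infty)$. No admissible slope lies in $(0,1)$, because a nonzero $\Gamma_i$ has degree at least its dimension. By Lemma~\ref{lem:reflect}, none lies in $J_0=(n-1,n)$.

The map $\psi$ takes $J_i$ onto $J_{i+2}$, with inverse $\theta\mapsto\varphi(n-\theta)$. This inverse preserves admissibility by Lemma~\ref{lem:reflect}. By induction, no $J_i$ contains an admissible slope, and hence no $\varphi(J_i)$ does. The intervals $J_i$ and $\varphi(J_i)$ together cover $(1,\infty)\setminus\Sigma_n$.
\end{IEEEproof}

\begin{lemma}\label{lem:exist}
For every rational $\theta\in\Sigma_n\cap[n/k,n]$, there is a semistable linear $(n,k)$ code of overhead $\theta$ over every sufficiently large finite field.
\end{lemma}
\begin{IEEEproof}
First suppose that $\theta\notin[\rho_-,\rho_+]$. Arrangements in a one-dimensional space show that $\beta_0$ and $\beta_1$ are admissible. By Lemma~\ref{lem:reflect}, $\theta$ is then admissible over every field.

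We claim that $\theta>n-k$. If $k=1$, then $\theta=n$. If $k\geq2$ and $\theta>\rho_+$, the claim follows from \eqref{eq:rho}. If $\theta<\rho_-$, then \eqref{eq:rho} and $\theta\geq n/k$ force $k=n-1$, and the claim is $\theta>1$.

Take a semistable arrangement of slope $\theta$ and dimension $M$. If $k$ of its subspaces lay in a hyperplane $U$, we would have $\theta M-(n-k)\leq\deg U\leq\theta(M-1)$, contradicting the claim. So it is an $(n,k)$ code.

Now suppose that $\theta\in[\rho_-,\rho_+]$, which means $\theta(n-\theta)\geq n$. Fix integers $0<\ell<M$ with $n\ell=\theta M$. Choose the $\Gamma_i$ independently and uniformly among the $\ell$-dimensional subspaces of $\F^M$, and let $q\to\infty$. Since $k\ell\geq M$, with probability $1-O(1/q)$ any $k$ of them span.

Fix a subspace $U$ of dimension $u$, with $0<u<M$. The dimension $l_i$ of $U\cap\Gamma_i$ is at least $l_{\min}=\max\{0,u+\ell-M\}$. The number of $\ell$-dimensional subspaces that meet $U$ in dimension $l$ is $q^{(u-l)(\ell-l)}\binom ul_q\binom{M-u}{\ell-l}_q$. Therefore
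\[
\Pr(l_i=l)=O\bigl(q^{-f(l)}\bigr),\qquad f(l)=l(M-u-\ell+l).
\]
The function $f$ is convex, and it is strictly increasing on $[l_{\min},\infty)$. Also $u\ell/M\geq l_{\min}$. If $\sum_il_i>\theta u$, the mean of the $l_i$ exceeds $u\ell/M$, and so
\[
\sum_if(l_i)>nf(u\ell/M)=\frac{\theta(n-\theta)}n\,u(M-u)\geq u(M-u).
\]
The left side is an integer. Hence $U$ violates semistability with probability $O(q^{-u(M-u)-1})$. There are $O(q^{u(M-u)})$ subspaces of dimension $u$, so the code is semistable with probability $1-O(1/q)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tradeoff}]
For $r\in\Sigma_n$, combine Theorem~\ref{thm:main}, Lemma~\ref{lem:exist} and Theorem~\ref{thm:char}.

Otherwise let $\rho<r<\rho'$, where $\rho,\rho'$ are consecutive points of $\Sigma_n$. The affine function that agrees with $\varphi$ at these two points is
\[
\chi(\theta)=\frac{\rho\rho'-\theta}{(\rho-1)(\rho'-1)} .
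\]
By Lemma~\ref{lem:gaps}, no slope $\theta_a$ in Lemma~\ref{lem:layers} lies in $(\rho,\rho')$. Convexity then gives $\varphi(\theta_a)\geq\chi(\theta_a)$, and \eqref{eq:moments} yields $L_{rem}\geq\chi(r)/r$.

For achievability, note that $n/k\in\Sigma_n$. Indeed, $n/(n-1)=\varphi(\beta_0)$ and $n=\beta_0$, and the other values of $n/k$ lie in $[\rho_-,\rho_+]$ by \eqref{eq:rho}. So $\rho$ and $\rho'$ are rational points of $\Sigma_n\cap[n/k,n]$. Write $r=\mu\rho+(1-\mu)\rho'$. Store a fraction $\mu$ of the file with a code of overhead $\rho$ from Lemma~\ref{lem:exist}, and the rest with a code of overhead $\rho'$. Use the database of Section~\ref{sec:ach} for each part. Every removal then costs
\[
\bigl(\mu\varphi(\rho)+(1-\mu)\varphi(\rho')\bigr)\frac NK=\chi(r)\frac NK ,
\]
so the load is $\chi(r)/r$. The last assertion of the theorem follows from \eqref{eq:rho}.
\end{IEEEproof}

\section{Nonlinear Storage Codes}\label{sec:nonlinear}
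We prove Theorem~\ref{thm:nonlinear}. Assume that $L_{rem}$ is finite. For $p\in[0,1]$, let $h_{s,i}(p)$ be the expected conditional entropy of $c_{s,i}$ given a random set of the other fragments of stripe $s$, each included independently with probability $p$. Let $h_v$ be the sum of $h_{s,i}$ over the fragments on node $v$, and put $h=\frac1{rN}\sum_vh_v$.

We use the following differentiation rule. If a random set $A$ contains each element independently with probability $p$, then for any set function $f$,
\[
\frac d{dp}\E f(A)=\sum_j\E\bigl[f(A\cup\{j\})-f(A\setminus\{j\})\bigr].
\]
Applied to the joint entropy of a set of fragments, it gives the area theorem $\int_0^1\sum_ih_{s,i}=H(W_s)$ (cf.\ \cite{AKtB}). Hence
\begin{equation}\label{eq:area}
0\leq h\leq1,\qquad\int_0^1h(p)\,dp=\frac1r .
\end{equation}

Remove node $v$. Since the surviving fragments stay in place, $C'_j=(C_j,D_j)$, where $D_j$ consists of lost fragments. Let $A$ contain each survivor independently with probability $p<1$, and write $C_A=(C_j)_{j\in A}$ and $C'_A=(C'_j)_{j\in A}$. The stripes are independent and the placements are injective, so
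\[
\E H(C'_A\mid C_A)=p\,h_v(p),\qquad\sum_j\E H(D_j\mid C_j,C'_{A\setminus\{j\}})=h_v(p).
\]
Put $\Phi(p)=\E H(X\mid C_A)$ and $\Theta(p)=\E H(X\mid C'_A)$. Because $(C_A,X)$ determines $C'_A$, we have $\Phi-\Theta=p\,h_v$.

The differentiation rule and \eqref{eq:speak} give
\[
-\frac{d\Phi}{dp}=\sum_j\E I(X;C_j\mid C_{A\setminus\{j\}})=\frac1{1-p}\,\E\sum_jI(X;C_j\mid C_A)\geq\frac{\Phi}{1-p}.
\]
The second equality holds because the terms with $j\in A$ vanish. In the same way,
\[
-\frac{d\Theta}{dp}=\sum_j\E\bigl[I(X;C_j\mid C'_{A\setminus\{j\}})+H(D_j\mid C_j,C'_{A\setminus\{j\}})\bigr]\geq\frac{\Theta}{1-p}+h_v .
\]
Thus $\Phi/(1-p)$ is nonincreasing, and the nonnegative function $\Theta/(1-p)$ decreases at rate at least $h_v/(1-p)$. It follows that
\[
H(X)=\Phi(0)\geq\frac{p\,h_v(p)+\Theta(p)}{1-p}\geq\frac{p\,h_v(p)}{1-p}+\int_p^1\frac{h_v(y)}{1-y}\,dy .
\]
Sum over $v$ and divide by $rN$. With $\eta(p)=h(p)/(1-p)$, we obtain
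\begin{equation}\label{eq:profile}
p\,\eta(p)+\int_p^1\eta(y)\,dy\leq L_{rem},\qquad0\leq p<1 .
\end{equation}

It remains to combine these inequalities with suitable weights. Put
\[
\epsilon=1-\frac1r,\qquad p_0=\frac{(1-\epsilon)^2}{1+\epsilon^2},\qquad p_1=\frac{1-\epsilon^2}{1+\epsilon^2},\qquad\Omega(p)=1-\frac p2-\frac{p_1^2}{2p}.
\]
Then $\Omega(p_0)=0$ and $\Omega(p_1)=1-p_1$. On $[p_0,p_1]$ we have $\Omega'\geq0$ and $(p\Omega)'=1-p$. Multiply \eqref{eq:profile} by $\Omega'(p)$, integrate over $[p_0,p_1]$, and integrate the second term by parts. Using \eqref{eq:area}, we get
\[
(1-p_1)L_{rem}\geq\int_{p_0}^{p_1}(1-p)\eta(p)\,dp+(1-p_1)\int_{p_1}^1\eta(p)\,dp\geq\int_{p_0}^1h(p)\,dp\geq\frac1r-p_0 .
\]
Substituting the values of $p_0$ and $p_1$ gives
\[
L_{rem}\geq\frac{1-\epsilon^2}{2\epsilon}=\frac{2r-1}{2r(r-1)},
\]
which proves Theorem~\ref{thm:nonlinear}.

\appendices
\section{Proof of Lemma~\ref{lem:BL}}\label{app:BL}
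We use the doubling argument for Brascamp--Lieb inequalities; see \cite{LN} for finite abelian groups. For a random row vector $Y$ in $\F^M$, put
\[
\Psi(Y)=\rho H(Y)-\sum_iH(YG_i).
\]
It suffices to show that $\Psi\leq0$ for every distribution of $Y$. Applying this to the conditional distributions of $w$ given $Q$ then yields
\[
\sum_iI(Q;c_i)=\rho M-\sum_iH(c_i\mid Q)\leq\rho M-\rho H(w\mid Q)=\rho\,I(Q;w).
\]

By compactness, $\Psi$ has a maximizer $Y$ whose entropy is largest among all maximizers. Let $Y'$ be an independent copy of $Y$, let $\alpha\in\F$ be nonzero, and put $Y^+=Y+\alpha Y'$. Then
\[
H(Y^+)+H(Y\mid Y^+)=2H(Y),
\]
and for each $i$,
\[
H(Y^+G_i)+H(YG_i\mid Y^+)\leq H(Y^+G_i,YG_i)=2H(YG_i).
\]
So $\Psi(Y^+)$, plus the average of $\Psi$ over the conditional distributions of $Y$ given $Y^+$, is at least $2\Psi(Y)$. Neither term exceeds $\Psi(Y)$, so $Y^+$ is also a maximizer. By the choice of $Y$,
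\[
H(Y^+)\leq H(Y)=H(Y^+\mid Y').
\]
Hence $Y^+$ is independent of $Y'$.

It follows that the distribution of $Y$ is invariant under translation by $\alpha(y-y')$, for all $y,y'$ in its support and all $\alpha$. Thus $Y$ is uniform on a coset of the subspace $R$ spanned by these differences. With $U=R^\perp$, we have $H(Y)=M-\dim U$ and $H(YG_i)=\ell_i-\dim(U\cap\Gamma_i)$. By semistability,
\[
\Psi(Y)=\deg U-\rho\dim U\leq0 .
\]
This proves the lemma.

\end{document}
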